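# UCB with Set-Dependent Rewards Works Exactly on Matroids, at a Factorial Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly chooses $k$ of $n$ arms, and the reward of an arm depends on the arms chosen with it. Yang, Ren, Dhillon and Sanghavi showed that UCB may ignore this dependence when every $k$-subset is feasible and the rewards satisfy *weak optimal set consistency*. We ask which constraints on the feasible sets preserve this guarantee. With set-independent rewards, all constraints do.

The answer is matroids, after merging arms that are always chosen together. On a matroid, the regret is at most $\mathrm{poly}(k)\cdot\min\{k!\,n\log T/\epsilon,\ \sqrt{k!\,nT\log T}\}$, and both terms are tight up to a factor $2^{O(k)}$. On every other family the worst-case regret is linear, provided that either the rewards may change once or two slots with two arms each are appended. We also give a fixed stationary instance with linear regret, whose feasible family is a matroid plus a single set.

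## 1 Introduction

A recommender can rarely display an arbitrary set of $k$ products. Categories have quotas, and products must be assigned to positions. The usual solution keeps one upper confidence bound per arm and selects the feasible set with the largest total [4, 5]. If rewards do not depend on the selected set, this rule has small regret under any constraint [6].

In practice, products displayed together affect one another. Yang et al. [1] proved that the rule still works without constraints, under one mild assumption: an arm of the optimal set earns at least as much in any other set as it does there. Their assumption makes sense for every feasible family, so one might expect the two guarantees to combine. We determine when they do, and at what cost.

### 1.1 From one threshold to a chain of flats

The analysis in [1] rests on a single non-increasing threshold $\rho(t)$, which separates selected from unselected arms. Under constraints no such number exists. On a matroid, a shrinking chain of flats takes its place.

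Let $a_1,\dots,a_k$ be the optimal arms, with means $p_1\ge\dots\ge p_k$ in the optimal set. Let $U_i(t)$ be the index of arm $i$, and $s(t)$ the selected set. Define $G_l(t)$ as the closure of $\{a_1,\dots,a_l\}$ together with all circuits whose arms all have index at least $p_l$ at time $t$.

**Lemma 1 (Dynamics of UCB on a matroid).** *Suppose $U_{a_l}(t)\ge p_l$ for all $l,t$. Then:*

1. *$s(t)\cap G_l(t)$ is a base of $G_l(t)$, and each of its arms has index at least $p_l$.*
2. *$G_l(t+1)\subseteq G_l(t)$, and $G_1(t)\subseteq\dots\subseteq G_k(t)$.*

Our potential function is $\prod_l(\operatorname{rank}G_l(t)-l+1)$. It is at most $k!$, and it bounds how much an estimation error can still be amplified.

The **main contributions** are:

- On every matroid, UCB has regret $O(k!\,kn\log T/\epsilon)$ and $O(k^{7/2}\sqrt{k!\,nT\log T})$ (Theorems 3 and 4). Without constraints, the method improves the gap-independent bound of [1] by a factor $\sqrt k$ (Corollary 8).
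- Both factorials are necessary, already for stationary Bernoulli rewards and nested quotas (Theorem 9).
- Up to duplicated arms, matroids are the only families on which UCB is safe, in the sense of Theorem 10. One additional feasible set can cause linear regret on a fixed instance (Theorem 11).

## 2 Motivation and Related Work

| Reference | Feasible sets | Set-dependent reward | Regret of UCB |
|---|---|---|---|
| Kveton et al. [6] | any | no | $O(kn\log T/\epsilon)$ |
| Kveton et al. [7] | matroid | no | $O(n\log T/\epsilon)$ |
| Yang et al. [1] | all $k$-subsets | yes | $O(k^2n\log T/\epsilon)$ |
| Theorems 3 and 9 | worst matroid | yes | $2^{\pm O(k)}\,k!\,n\log T/\epsilon$ |
| Theorem 10 | any other | yes, changing once | $\Omega(T)$ |

**Set-dependent rewards.** The closest work is [1]. Lemma 1 generalizes its threshold lemma, and Lemma 5 builds on its idea of summing confidence inequalities over arms. The follow-up papers [2, 3] also study the selection of size-$k$ sets, and the latest states the bound $O(\min\{k^3n\log T/\epsilon,\ k^2\sqrt{nT\log T}\})$. We know of no earlier analysis of this model under constraints.

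**Matroid bandits.** Earlier work uses matroids to obtain sharper bounds and efficient algorithms [7, 8], with rewards that do not depend on the current selection. Here the matroid property decides whether UCB learns at all. The result is an analogue of the characterization of matroids by the greedy algorithm [11], although our learner maximizes its index exactly on every family.

**Lower bounds for specific algorithms.** Optimism can be asymptotically suboptimal in linear bandits [10], and Thompson sampling can have regret exponential in the dimension [9]. Our lower bounds likewise concern one algorithm. Their cause is different: UCB adds up averages that were taken over different periods.

## 3 Problem Setup and Matroids up to Twins

### 3.1 Notations and Definitions

Let $\mathcal S$ be a family of $k$-subsets of $n$ arms, with every arm in some member. In round $t\le T$, where $T\ge2$, the learner selects $s(t)\in\mathcal S$ and observes a reward in $[0,1]$ for each arm in it. Given the past and $s(t)=s$, arm $i$ has mean $P_t(i|s)$. The environment is *stationary* if the law of the rewards depends only on $s$.

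### 3.2 Weak Optimal Set Consistency

**Assumption 1.** There are $s^*=\{a_1,\dots,a_k\}\in\mathcal S$ and $p_1\ge\dots\ge p_k$ such that, for all $t$ and $s\in\mathcal S$,
$$P_t(a_l|s)\ge P_t(a_l|s^*)=p_l\quad\text{if }a_l\in s,\qquad \sum_{i\in s}P_t(i|s)\le V:=\sum_l p_l .$$

For stationary environments this is the assumption of [1], in its bounded-reward form. Put
$$\mathrm{reg}(t)=V-\sum_{i\in s(t)}P_t(i|s(t)),\qquad R(T)=\mathbb E\sum_{t\le T}\mathrm{reg}(t).$$
The *gap* $\epsilon$ is the smallest one-round regret of a set other than $s^*$.

### 3.3 Matroids and Twins

**Definition 2.** Two arms are *twins* if they belong to exactly the same members of $\mathcal S$. The family is a *matroid up to twins* if merging each twin class into one element gives the bases of a matroid.

Quotas on disjoint or nested categories give matroids. Assignments of three or more products to two positions do not, even up to twins.

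We use two classical facts.

- **(G)** A maximum-weight base meets each set of the form $\{\text{weight}\ge\theta\}$ or $\{\text{weight}>\theta\}$ in a base of that set [11].
- **(P)** If every edge of a 0/1 polytope is parallel to a difference of two coordinate vectors, then its vertices are the bases of a matroid [12].

### 3.4 An Illustrative Example

Let the feasible sets be $\{u,v\}$, $\{u,w\}$ and a disjoint pair worth $1$. Suppose the first two have each been played $N$ times, with every arm paying $1/2$. Now let $\{u,v\}$ pay $0$ on $u$ and $0.9$ on $v$. After $N$ more plays, the averages of $u$ and $v$ are $1/3$ and $0.7$. Their sum exceeds $1$, although the set has never paid more than $1$. The set became worse while its estimate improved. Section 6 finds this configuration in every family that is not a matroid up to twins.

## 4 Algorithm and Regret Analysis

### 4.1 Algorithm

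Let $N_i(t)$ and $C_i(t)$ be the number of plays and the total reward of arm $i$ before round $t$. Fix $\alpha\ge2$ and write $L=\alpha\log T$.

> **Algorithm 1.** In round $t$, set $U_i(t)=C_i(t)/N_i(t)+\sqrt{L/N_i(t)}$, and select a set $s\in\mathcal S$ maximizing $\sum_{i\in s}U_i(t)$. Unplayed arms have a common index larger than $k(1+\sqrt L)$.

All results hold for every tie-breaking rule.

Let $\bar P_i(t)$ be the average of $P_\tau(i|s(\tau))$ over the plays of $i$ before round $t$. Let $\mathcal E_\zeta$ be the event that, for every time and every arm already played,
$$(1-\zeta)\sqrt{L/N_i(t)}\ \le\ U_i(t)-\bar P_i(t)\ \le\ (1+\zeta)\sqrt{L/N_i(t)}. \tag{1}$$
By Lemma 12, the complement of $\mathcal E_1$ contributes at most $2kn$ to $R(T)$. On $\mathcal E_1$, the hypothesis of Lemma 1 holds.

### 4.2 Regret Bound

**Theorem 3 (Gap-dependent upper bound).** *If $\mathcal S$ is a matroid up to twins and Assumption 1 holds with gap $\epsilon>0$, then*
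$$R(T)\le \frac{70\,k!\,knL}{\epsilon}.$$

**Theorem 4 (Gap-independent upper bound).** *If $\mathcal S$ is a matroid up to twins and Assumption 1 holds, then*
$$R(T)\le 45\,k^{7/2}\sqrt{k!\,nLT}.$$

### 4.3 Proof of the Bounds

We first treat matroids, and work on $\mathcal E_1$.

*Proof of Lemma 1.* Let $W=\{i:U_i(t)\ge p_l\}$, and let $Z\subseteq W$ be the set whose closure defines $G_l(t)$. By (G), $s(t)\cap W$ is a base of $W$. The elements of $W\setminus Z$ lie in no circuit inside $W$, so they are coloops of $W$. Hence $s(t)\cap Z$ is a base of $Z$, and therefore of $G_l(t)$. Since $s(t)$ is independent, it has no other element in $G_l(t)$. This proves part 1.

Nesting in $l$ is immediate. For monotonicity in $t$, let $K$ be a circuit whose indices at time $t+1$ are all at least $p_l$. Suppose its minimum index at time $t$ is $\theta<p_l$, attained at $i$. Every element of $K$ with index $\theta$ then changed its index, so it lies in $s(t)$. By (G), the other elements of $K$ are spanned by the arms of $s(t)$ with index above $\theta$. Thus $s(t)\setminus\{i\}$ spans $K\setminus\{i\}$, and hence spans $i$. This contradicts independence. ∎

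From now on, delete the rounds in which $s^*$ is selected, and number the remaining rounds $1,\dots,T'$. With $p_{k+1}=0$, put
$$\delta_l=p_l-p_{l+1},\qquad e_l(t)=\operatorname{rank}G_l(t)-l\in[0,k-l],\qquad \Phi(t)=\sum_l\delta_le_l(t).$$
Both $e_l$ and $\Phi$ are non-increasing in $t$. The next lemma is proved in Appendix B.

**Lemma 5 (Regret decomposition).** *For every $t\le T'$,*
$$\sum_{\tau\le t}\mathrm{reg}(\tau)\le n+2\sqrt{knLt}+\sum_{\tau\le t}\sum_l\delta_l\big(l-|s(\tau)\cap G_l(t)|\big). \tag{2}$$

While $G_l$ stays unchanged, the last bracket equals $-e_l(\tau)\le0$. It increases by one whenever an arm of $s(\tau)$ leaves $G_l$. We combine the inequalities (2) with weights that make these departures cancel.

Fix $m\le T'$ and define
$$c(t)=\prod_{l=1}^k\big(1+e_l(t)\big)\quad(t\le m),\qquad c(m+1)=0 .$$
This is the number of full rook placements on the Ferrers board with row lengths $\operatorname{rank}G_l(t)$ [13]. It is non-increasing, and $1\le c(t)\le k!$ for $t\le m$.

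**Lemma 6 (Rook inequality).** *Fix $\tau\le m$ and $l$. For $i\in s(\tau)\cap G_l(\tau)$, let $t_i$ be the first $t\le m$ with $i\notin G_l(t)$, or $m+1$ if there is none. Then*
$$\sum_i c(t_i)\le e_l(\tau)\,c(\tau).$$

*Proof.* Write $e_j=e_j(\tau)$, $e_0=0$ and $G_0=\emptyset$. By Lemma 1, exactly $1+e_j-e_{j-1}$ arms of $s(\tau)$ lie in $G_j(\tau)\setminus G_{j-1}(\tau)$. Once such an arm has left $G_l$, it has left each of $G_j,\dots,G_l$. These are flats, so each has lost rank. Therefore
$$\sum_i\frac{c(t_i)}{c(\tau)}\le H_l:=\sum_{j\le l}(1+e_j-e_{j-1})\prod_{h=j}^l\frac{e_h}{1+e_h}.$$
We have $H_0=0$ and $H_l=(H_{l-1}+1+e_l-e_{l-1})\,e_l/(1+e_l)$. Induction gives $H_l=e_l$. ∎

Appendix B combines Lemmas 5 and 6 into the following bound.

**Lemma 7.** *Let $y_t=\mathrm{reg}(t)+\Phi(t)/(2k^2)$. If $y_t\ge\lambda>0$ for all $t\le m$, then*
$$\sum_{t\le m}y_t\le4\,k!\,\big(n+16knL/\lambda\big).$$

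*Proof of Theorem 3.* Take $m=T'$ and $\lambda=\epsilon$. This gives $R(T)\le64\,k!\,knL/\epsilon+4\,k!\,n+2kn$. Now use $\epsilon\le k$ and $L\ge1$. ∎

*Proof of Theorem 4.* We may assume $k!\,n\le T$, since otherwise the trivial bound $kT$ suffices. The rounds with $\Phi(t)/(2k^2)\ge\lambda$ form an initial segment. Apply Lemma 7 to that segment with $\lambda=8\sqrt{k!\,knL/T}$, and bound each later term by $\lambda$:
$$\frac1{2k^2}\sum_{t\le T'}\Phi(t)\le4\,k!\,n+16\sqrt{k!\,knLT}.$$
If $e_l(\tau)=0$, then $G_l$ cannot shrink further, and the corresponding bracket in (2) is zero. Otherwise the bracket is at most $k\le ke_l(\tau)$. So (2) at $t=T'$ bounds the total regret by $n+2\sqrt{knLT}+k\sum_t\Phi(t)$. Adding $2kn$ and using $k!\,n\le\sqrt{k!\,nT}$ proves the theorem. ∎

**Twins.** For a matroid up to twins, run the same proof on the twin classes. The index and the means of a class are the sums over its arms, and the rank is at most $k$. In the proof of Lemma 5, the error term of a class is the sum of the error terms of its arms. So (2) and both theorems are unchanged.

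A smaller weight suffices when there are no constraints.

**Corollary 8.** *If $\mathcal S$ consists of all $k$-subsets and Assumption 1 holds, then $R(T)\le2k^{3/2}\sqrt{nLT}+3kn$.*

## 5 Regret Lower Bound

**Theorem 9 (The factorial is necessary).** *There is an absolute constant $c_0>0$ with the following property. For $k\ge2$ and $n\ge k^4/c_0$, there is a laminar matroid of rank $k$ on $n$ arms such that, whenever $\epsilon\le c_0^k$ and $T\ge k!\,nL/\epsilon^2$, some stationary environment with independent Bernoulli rewards satisfies Assumption 1 with gap $\epsilon$ and forces*
$$R(T)\ge c_0^k\,k!\,nL/\epsilon .$$
*In particular, for all large $T$, the choice $\epsilon=\sqrt{k!\,nL/T}$ gives $R(T)\ge c_0^k\sqrt{k!\,nLT}$.*

The proof is in Appendix C. The construction has $k$ layers of decoy arms. The decoys of layer $l$ pay well as long as a decoy from a later layer is present, and during that period UCB plays $l$ of them per round. Afterwards they pay badly, but UCB corrects their averages at only one play per round. The correction therefore lasts on the order of $l$ times as long. Throughout it, the decoys of layer $l-1$ pay well. Repeating this over all layers produces the factorial.

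## 6 Beyond Matroids

### 6.1 A Characterization

Let $\mathcal S^+$ be obtained from $\mathcal S$ by appending two slots, each to be filled by one of two new arms.

**Theorem 10.** *Fix $\mathcal S$ and $\alpha\ge2$. Take all worst cases over environments satisfying Assumption 1. The following statements about Algorithm 1 are equivalent.*

1. *$\mathcal S$ is a matroid up to twins.*
2. *The worst-case regret on $\mathcal S$ is $O(\sqrt{T\log T})$.*
3. *The worst-case regret on $\mathcal S$, over independent Bernoulli rewards whose means change at most once, is $o(T)$.*
4. *The worst-case regret on $\mathcal S^+$, over stationary environments, is $o(T)$.*

*If statement 1 fails, the worst-case regrets in statements 3 and 4 are $\Omega(T)$.*

Statement 1 implies the others by Theorem 4, since appending slots preserves it. Appendix D proves the last sentence, which gives the converses.

### 6.2 A Fixed Instance with Linear Regret

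The hard environments in Theorem 10 depend on $T$. The next one does not. It is built on a three-cycle of preferences, the motivating example of [1].

**Theorem 11.** *There are a family of 4-sets, consisting of the bases of a matroid and one set disjoint from them, and a stationary environment with binary rewards satisfying Assumption 1 with gap $\epsilon>0$, such that $R(T)\ge(1-o(1))\,\epsilon T$ for every fixed $\alpha\ge2$.*

In this instance UCB goes round the cycle ever more slowly, much like fictitious play in Shapley's example [14].

We have not optimized any constants. We leave open the factor $2^{O(k)}$ between Theorems 3 and 9, and the classification for stationary rewards without the two extra slots.

## References

1. S. Yang, T. Ren, I. S. Dhillon, S. Sanghavi. Combinatorial bandits without total order for arms. arXiv:2103.02741, 2021.
2. S. Yang, T. Ren, I. S. Dhillon, S. Sanghavi. UCB provably learns from inconsistent human feedback. ICML Workshops, 2023.
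3. S. Yang, Z. Chen, S. Sanghavi. PRISM: When agents provably learn from pluralistic human feedback. icml.cc/virtual/2026/75653, 2026.
4. Y. Gai, B. Krishnamachari, R. Jain. Combinatorial network optimization with unknown variables. IEEE/ACM Transactions on Networking, 2012.
5. W. Chen, Y. Wang, Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. ICML, 2013.
6. B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
7. B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. UAI, 2014.
8. B. Chen, J. Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.
9. R. Zhang, R. Combes. On the suboptimality of Thompson sampling in high dimensions. arXiv:2102.05502, 2021.
10. T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
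11. J. Edmonds. Matroids and the greedy algorithm. Mathematical Programming, 1971.
12. I. Gelfand, M. Goresky, R. MacPherson, V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. Advances in Mathematics, 1987.
13. J. Goldman, J. Joichi, D. White. Rook theory I: Rook equivalence of Ferrers boards. Proceedings of the AMS, 1975.
14. L. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

## Appendix A. Technical Results

**Lemma 12.** $\Pr(\mathcal E_\zeta^c)\le2n(1+\log_2T)\,T^{-\alpha\zeta^2}$.

*Proof.* Let $D_N$ be the sum of reward minus conditional mean over the first $N$ plays of an arm, padded with zeros after its last play. This is a martingale whose increments lie in predictable intervals of length one. The maximal Azuma–Hoeffding inequality gives
$$\Pr\Big(\max_{N\le2^{j+1}}|D_N|\ge\zeta\sqrt{L2^j}\Big)\le2e^{-\zeta^2L}.$$
Take a union bound over the arms and over $0\le j\le\log_2T$. ∎

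**Lemma 13.** *On $\mathcal E_1$, an arm whose mean never exceeds $y$ is played with index at least $y+z$ at most $5L/z^2$ times, for $0<z\le1$.*

*Proof.* By (1), such a play requires $N_i(t)\le4L/z^2$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 5

Let $w_i=\sum_l\delta_l\mathbf 1\{i\in G_l(t)\}$. This equals $p_l$ for the least $l$ with $i\in G_l(t)$.

Suppose arm $i$ has been played $N\ge1$ times up to and including the present round, counting the deleted rounds. By Lemma 1, its index at its latest play was at least $w_i$. Apply (1) to the first $N-1$ plays and bound the last term by one:
$$\sum_{\text{plays of }i}\big(w_i-P_\tau(i|s(\tau))\big)\le1+2\sqrt{LN}.$$

Let $N_i'$ count the plays in undeleted rounds. By Assumption 1, each deleted term is at least as large as each undeleted term. So the undeleted terms sum to at most
$$\frac{N_i'}{N}\big(1+2\sqrt{LN}\big)\le1+2\sqrt{LN_i'}.$$

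Sum over $i$. Since $\sum_iN_i'=kt$, the right-hand sides total at most $n+2\sqrt{knLt}$. The undeleted terms total
$$\sum_{\tau\le t}\Big(\sum_l\delta_l\,|s(\tau)\cap G_l(t)|-V+\mathrm{reg}(\tau)\Big).$$
As $V=\sum_ll\delta_l$, this is (2). ∎

### B.2 Proof of Lemma 7

Let $q(1)\ge\dots\ge q(m)\ge q(m+1)=0$ be any weights. With $t_i$ as in Lemma 6, for $\tau\le t\le m$,
$$l-|s(\tau)\cap G_l(t)|=-e_l(\tau)+\#\{i:t_i\le t\}.$$
Multiply (2) by $q(t)-q(t+1)$ and sum over $t\le m$. With $b=2\sqrt{knL}$, this gives
$$\sum_tq(t)\,\mathrm{reg}(t)\le q(1)n+b\sum_tq(t)\big(\sqrt t-\sqrt{t-1}\big)+\sum_{\tau,l}\delta_l\Big(\sum_iq(t_i)-e_l(\tau)q(\tau)\Big). \tag{3}$$

Choose $q(t)=c(t)\big(1+k^{-2}\sum_le_l(t)\big)$, which lies in $[1,2\,k!]$ for $t\le m$. If $t_i\le m$, then $\sum_le_l$ has dropped by at least one between $\tau$ and $t_i$. Lemma 6 therefore gives
$$\sum_iq(t_i)\le\Big(1-\frac1{2k^2}\Big)e_l(\tau)\,q(\tau).$$
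Substituting in (3),
$$\sum_tq(t)y_t\le2\,k!\,n+\sum_tq(t)\frac b{\sqrt t}.$$
For $t>4b^2/\lambda^2$ we have $b/\sqrt t\le y_t/2$. The earlier terms of the last sum total at most $2\,k!\cdot4b^2/\lambda$. Rearranging and using $q(t)\ge1$ proves the lemma. ∎

### B.3 Proof of Corollary 8

Every circuit now spans all arms. So for $l<k$, the flat $G_l(t)$ is either $\{a_1,\dots,a_l\}$ or the whole set. The first case holds exactly for $l\le h(t)$, where $h(t)\le k-1$ is non-decreasing. Take $m=T'$ and $q(t)=k-h(t)$.

Arms can leave $G_l$ after time $\tau$ only if $h(\tau)<l<k$. The arms $a_1,\dots,a_{h(\tau)}$ belong to $s(\tau)$ and never leave, so at most $q(\tau)$ arms of $s(\tau)$ leave. Each has $q(t_i)\le k-l=e_l(\tau)$. Thus the last term of (3) is non-positive, and the regret on $\mathcal E_1$ is at most $k(n+b\sqrt T)$. ∎

## Appendix C. Proof for Section 5

**The matroid.** Layer $l$ consists of $a_l$ and a set $D_l$ of decoys. For $l<k$ take $|D_l|=l$. The set $D_k$ holds all remaining arms, so $|D_k|\ge n/2$. Let $F_l$ be the union of the first $l$ layers. A $k$-set is feasible if it has at most $l$ arms in $F_l$ for every $l<k$, and at most one arm in layer $k$.

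**The rewards.** We subtract $1/2$ from all means and indices. Put $x_l=100^{\,l-1}\epsilon/3$. The *type* of a set is the largest $l$ for which it meets $D_l$, and $s^*$ has type $0$.

- Arm $a_l$ always has mean $-x_l$.
- An arm of $D_l$ has mean $-4x_l$ in sets of type $l$.
- An arm of $D_l$ has mean $x_l/k$ in sets of larger type.

These are valid Bernoulli means when $c_0$ is small.

A set of type $l\ge1$ consists of $a_{l+1},\dots,a_k$ and $l$ arms of $F_l$. Those $l$ arms have total mean at most $-3x_l$, whereas $a_1,\dots,a_l$ have total mean at least $-2x_l$. So the set has regret at least $x_l$. For type $1$ the regret is exactly $3x_1=\epsilon$. Hence Assumption 1 holds with gap $\epsilon$.

We work on $\mathcal E_{3/4}$. It has probability at least $1/2$ by Lemma 12, because $T\ge n\ge1/c_0$. Let $\tau_l$ be the first round in which every arm of $D_l$ has index at most $-x_l/2$, or $T+1$ if there is none.

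**Step 1: before $\tau_l$, at most $K_l=20L/x_l^2$ rounds have type less than $l$.**

In such a round $a_l$ is played, and any arm of $D_l$ could replace it. So its index exceeds $-x_l/2$, and Lemma 13 applies.

If some $\tau_l=T+1$, then $s^*$ is played at most $K_1\le T/2$ times. The regret is then at least $\epsilon T/2$, which suffices. Assume from now on that every $\tau_l\le T$.

**Step 2: up to and including round $\tau_{l+1}$, every arm of $D_l$ has index at least $x_l/k$.**

Among its $N$ plays, at most $\min(N,K_{l+1})\le\sqrt{NK_{l+1}}$ have type $l$. By (1), its index is at least
$$\frac{x_l}k-5x_l\sqrt{\frac{K_{l+1}}N}+\frac14\sqrt{\frac LN}=\frac{x_l}k+\Big(\frac14-\frac{5\sqrt{20}}{100}\Big)\sqrt{\frac LN}\ge\frac{x_l}k .$$
In particular $\tau_l>\tau_{l+1}$.

Call a round *$l$-full* if it precedes $\tau_l$ and its set has exactly $l-1$ arms in $F_{l-1}$. Let $m_l$ be the number of $l$-full rounds. Let $M_l$ be the total number of plays of arms of $D_l$ before $\tau_l$.

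**Step 3: $M_l\ge l\,m_{l+1}-20k^4L/x_l^2$ for $2\le l<k$.**

An $(l+1)$-full round plays $l$ arms of $F_l$. If one of them lies outside $D_l$, an omitted arm of $D_l$ could replace it. By Step 2, its index is then at least $x_l/k$. There are at most $k^2$ arms in $F_l\setminus D_l$, and their means never exceed $x_l/(2k)$. By Lemma 13, each has at most $20k^2L/x_l^2$ such plays.

**Step 4: $m_l\ge M_l/16-2kL/x_l^2$ for $2\le l<k$.**

Suppose an arm of $D_l$ is played with negative index before $\tau_l$. Then the round is $l$-full. Otherwise an omitted arm of $D_{l-1}$ could replace it, and that arm has positive index by Step 2. An $l$-full round contains at most one arm of $D_l$. So it suffices to count plays with negative index.

Let an arm of $D_l$ have $N$ plays before $\tau_l$, and let play number $N'+1$ be the last of them with non-negative index. By (1), the means of its first $N'$ plays sum to at least $-2\sqrt{LN}$, while the means of all $N$ plays sum to at most $-x_lN/2$. Each mean is at least $-4x_l$, so
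$$4x_l(N-N')\ge\frac{x_lN}2-2\sqrt{LN}\ge\frac{x_lN}4-\frac{4L}{x_l}.$$
The arm thus has at least $N-N'-1\ge N/16-2L/x_l^2$ plays with negative index. Sum over $D_l$.

**Step 5: the recursion.**

Every round before $\tau_k$ is $k$-full. Arms of $D_k$ always have mean $-4x_k$, so by (1) each has been played at least $L/(196x_k^2)$ times before $\tau_k$. Put $z_l=m_lx_l^2/L$ and $l_0=32\cdot100^2$. Together with Steps 3 and 4, this gives
$$z_k\ge\frac n{400}\ge4k^4,\qquad z_l\ge\frac{2l}{l_0}z_{l+1}-4k^4\quad(2\le l<k).$$
By downward induction, $z_l\ge(l/l_0)z_{l+1}\ge4k^4$ for $l_0\le l<k$. So for $j=\min(k,l_0)$,
$$z_j\ge\max\Big\{4k^4,\ \frac n{400}\cdot\frac{(k-1)!}{l_0^{\,k-1}}\Big\}.$$

By Step 1, at least $m_j-K_j\ge m_j/2$ rounds have type at least $j$, and each costs at least $x_j$. The regret is therefore at least $z_jL/(2x_j)$. Since $x_j\le100^k\epsilon$, the theorem follows for small enough $c_0$. ∎

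## Appendix D. Proofs for Section 6

### D.1 A Triangle in Every Other Family

**Lemma 14.** *If $\mathcal S$ is not a matroid up to twins, then the polytope $\operatorname{conv}\{\mathbf 1_s:s\in\mathcal S\}$ has a triangular face with vertices $A,B,s^*$, and there are arms*
$$u\in(A\cap B)\setminus s^*,\qquad v\in A\setminus(B\cup s^*).$$

*Proof.* Merging twins is an affine isomorphism of the polytope. For two distinct sets of equal size, both set differences are non-empty unions of twin classes. So by (P), some edge $\{A,s^*\}$ has two arms $u,v\in A\setminus s^*$ that are not twins.

The linear function $x_u-x_v$ vanishes on this edge but not on the whole polytope. The two-dimensional faces containing a given edge affinely span the polytope. Hence one of them has a vertex $B$ containing exactly one of the two arms, say $u$.

A two-dimensional 0/1 polytope projects injectively onto some two coordinates, so it is a triangle or a parallelogram. In a parallelogram, the other two vertices would differ by $\pm(\mathbf 1_A-\mathbf 1_{s^*})$. Each would then contain both or neither of $u,v$. So the face is a triangle. ∎

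### D.2 Proof of Theorem 10

Suppose statement 1 fails, and take $A,B,s^*,u,v$ from Lemma 14. Constants may depend on $\mathcal S$, and $T$ is large.

All feasible sets have the same size, so a vector exposing the face can be scaled and shifted to some $\theta\in[1/3,2/3]^n$. Then $A,B,s^*$ have a common $\theta$-weight $V$. All other sets have weight at most $V-2\eta$, for some $\eta\in(0,1/8]$.

Let $\varphi(x)=x^{-1/2}-(1-x)^{-1/2}$, which is decreasing and vanishes at $1/2$. Define $\beta>0$ by $\varphi(1/2-4\beta)=1/(10k)$. Set
$$\omega=\frac1{2000k^2},\qquad t_0=\lceil\omega T\rceil,\qquad\sigma=\sqrt{L/t_0},\qquad g=\frac{\eta\beta\omega}4 .$$

We use two tables of Bernoulli means.

- In the *first table*, each arm $i$ has mean $\theta_i$, except that $v$ has mean $\theta_v-\sigma/10$ and $u$ has mean $\theta_u-T^{-1/2}$. Note that $T^{-1/2}=o(\sigma)$.
- The *second table* differs only in the set $A$. There the mean of $v$ is raised by $\eta$, and that of $u$ is lowered by $\eta+g$.

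The arms of $s^*$ have constant means, and $s^*$ is optimal in both tables. So Assumption 1 holds. Use the first table through some round $t_1\in[t_0,2t_0]$, and the second afterwards.

We work on $\mathcal E_\zeta$ for a small constant $\zeta\le1/2$. This event has probability $1-o(1)$.

**Step 1: other sets are played $O(L)$ times.**

The index of $s^*$ is at least $V$. For a set outside the triangle, the averages $\bar P_i$ sum to at most $V-\eta$. So it is played only if one of its arms has count at most $4k^2L/\eta^2$.

**Step 2: $B$ is played at least $\beta t_0$ times in the first $t_0$ rounds.**

Let $f_A$ and $f_*$ be the fractions of these rounds spent on $A$ and $s^*$. Define
$$\tilde\varphi(x)=\frac{1+\zeta}{\sqrt{x-1/t_0}}-\frac{1-\zeta}{\sqrt{1-x}}.$$
Suppose $A$ is played at least twice in this period, and consider its last such play. Arms of $A\setminus s^*$ then have count at least $f_At_0-1$, and arms of $s^*\setminus A$ have count at most $(1-f_A)t_0$. The two differences have equal size and equal $\theta$-weight. Comparing indices by (1) gives $\tilde\varphi(f_A)\ge1/(10k)$.

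In the same way, if $s^*$ is played at least twice, comparing it with $B$ at its last play gives $\tilde\varphi(f_*)\ge-o(1)$.

The function $\tilde\varphi$ is decreasing, and it tends to $\varphi$ as $\zeta\to0$ and $T\to\infty$. So for small $\zeta$ and large $T$,
$$f_A\le\tfrac12-3\beta,\qquad f_*\le\tfrac12+\beta .$$
These bounds are trivial for a set played at most once. Step 1 now gives the claim.

**Step 3: UCB stays with $A$ after the change.**

Consider a round after $t_1$, and let $m$ be the number of plays of $A$ since $t_1$. By Steps 1 and 2, $N_u-N_v\ge\beta t_0/2$. The change of table has therefore increased $\bar P_u+\bar P_v$ by
$$\frac{m\eta}{N_v}-\frac{m(\eta+g)}{N_u}=m\,\frac{\eta(N_u-N_v)-gN_v}{N_uN_v}\ge\frac{gm}T .$$
It has increased $\bar P_v$ alone by at least as much.

Let $D\in\{B,s^*\}$ have been played $n_D\ge1$ times. By (1), the index of $A$ minus that of $D$ is at least
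$$\frac{gm}T+\frac12\sqrt{\frac L{N_v}}-\frac\sigma8-2k\sqrt{\frac L{n_D}}.$$
If $m\le t_0$, then $N_v\le4t_0$, and the second term is at least $\sigma/4$. If $m>t_0$, the first term is at least $g\omega\ge\sigma/4$. So $D$ can be played only while $n_D\le256k^2t_0$.

It follows that $A$ is played at least $T-(512k^2+2)t_0-O(L)\ge T/2$ times after $t_1$. Each such play costs at least $g$. Taking $t_1=t_0$ gives linear regret in statement 3.

**Step 4: two extra slots make the environment stationary.**

Call the new pairs of arms $\{b_0,b_1\}$ and $\{b_0',b_1'\}$. Their rewards do not depend on the set:

- $b_0$ and $b_0'$ pay $T^{-3}$;
- $b_1'$ pays $0$;
- $b_1$ pays $2T^{-2}$ with probability $1/T$, and $0$ otherwise.

The old arms use the first table when the two selected new arms have equal subscripts, and the second table otherwise. This environment is stationary, and it satisfies Assumption 1 with optimal set $s^*\cup\{b_1,b_0'\}$.

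The algorithm maximizes separately over $\mathcal S$ and over each slot. Empirical means in the slots are at most $2T^{-2}$, while bonuses at different counts differ by at least $T^{-3/2}/2$. So each slot plays both of its arms in rounds $2j-1$ and $2j$. For $j\ge2$, the arm with the larger empirical mean goes first.

Suppose $b_1$ first pays at its $J$-th play. From then on its empirical mean exceeds $T^{-3}$. So the subscripts agree in rounds $3,\dots,2J$ and disagree in all later rounds. The probability that $t_1:=2J$ lies in $[t_0,2t_0]$ tends to $e^{-\omega/2}-e^{-\omega}>0$.

The first two rounds may use the wrong table. This changes each arm's sum of means by at most $1\le(\zeta/2)\sqrt L$. So on $\mathcal E_{\zeta/2}$, the bounds (1) hold with parameter $\zeta$ for the intended schedule. Steps 1–3 apply pathwise and give linear regret in statement 4. ∎

### D.3 Proof of Theorem 11

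**The instance.** Let $J=1000$. The matroid has bases $\{r_j,r_{j+1},z,y\}$, where $j\in\mathbb Z_3$ and $y\in\{o,d_1,\dots,d_J\}$. Its rewards are deterministic.

- In an *on* round ($y=o$), the arms $o$ and $r_{j+1}$ pay $1$, and the others pay $0$.
- In an *off* round ($y\ne o$), the arm $z$ pays $1$, and the others pay $0$.

The set $s^*$ consists of four further Bernoulli arms with mean $(2+\epsilon)/4$. Assumption 1 holds with gap $\epsilon$.

We show that, for a small absolute constant $\epsilon$, some base of the matroid always has index at least $2+2\epsilon$. On $\mathcal E_1$, the set $s^*$ is then played at most $1+64L/\epsilon^2$ times, which proves the theorem.

Count only rounds in which $s^*$ is not played, and consider the state after $t$ of them. The claim is trivial while an arm of the matroid is unplayed. The index of $o$ always exceeds $1$. So each $d_i$ is played at most $2L$ times, and there are at most $2JL$ off rounds.

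Let $N_j$ and $U_j$ be the count and index of $r_j$. Put $\rho=\min_jU_j$. It is non-increasing, because the omitted arm attains it. Let $Y$ be the index of $z$ plus the two largest $U_j$. It suffices to show that $Y\ge1+2\epsilon$.

The arms $z,r_0,r_1,r_2$ have earned $t$ in total, so $tU_z+\sum_jN_jU_j\ge t+\sqrt{Lt}$. Since $\sum_jN_j=2t$, this rearranges to
$$Y\ge1+\sqrt{L/t}+\sum_j\Big(1-\frac{N_j}t\Big)(U_j-\rho). \tag{4}$$
This settles the range $t\le KL$ for any constant $K$. For larger $t$ we bound the last sum from below.

**Step 1: $1/16\le\rho\le1/10$ at $t_1=\lfloor250L\rfloor$.**

Until then, some $d_i$ has count at most $L/4$ and hence index at least $2$. So $o$ is played at most $2L$ times. The most played $r_j$ therefore has index at most $3L/t_1+\sqrt{3L/(2t_1)}\le1/10$. Every index is at least $\sqrt{L/t_1}\ge1/16$.

**Step 2: $\rho$ stays above an absolute constant $\rho_0>0$.**

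Call a round after $t_1$ a *descent* if it lowers $\rho$. Playing an arm increases $N_jU_j$ by at least the reward received. In a descent, the falling arm ends with index below $1/10$, so its new count exceeds $100L$. Hence a descent multiplies $\rho$ by at least $1-1/(100L)$. It suffices to show that there are $O(L)$ descents.

Consider a descent in an on round $t\ge20JL$, with pair $\{r_j,r_{j+1}\}$. A reward of $1$ leaves an index strictly above $\rho$, so it is $r_j$ that falls below the omitted arm $r_{j+2}$. Each of these two has earned at most $t/10$. So $r_{j+1}$ has earned at least $0.7t$, and its index stays above $0.35$ through round $2t$.

As long as the following rounds are on and do not pass $2t$, the selected pair is therefore $\{r_{j+1},r_{j+2}\}$. The arm $r_{j+2}$ is paid in each of them, so no descent occurs. Consecutive descents in on rounds after $20JL$ are thus separated by an off round or by a doubling of $t$. The total number of descents is at most $20JL+4JL+1+\log_2T=O(L)$.

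**Step 3: every $r_j$ is omitted a constant fraction of the time.**

Let $n_j$ count the rounds with pair $\{r_j,r_{j+1}\}$. The arm $r_{j+1}$ has earned at most $n_j$ in $n_j+n_{j+1}$ plays. By Step 2,
$$n_j+\sqrt{Lt}\ge\rho_0\,n_{j+1}.$$
Some $n_j$ is at least $t/3$. Going round the cycle shows that every $n_j$ is at least $\rho_0^2t/3-2\sqrt{Lt}$. This is at least $\rho_0^2t/4$ when $t\ge KL$, for a large absolute constant $K\ge20J$. Since $t-N_{j+2}=n_j$, every factor $1-N_j/t$ in (4) is at least $\rho_0^2/4$.

Finally, $\sum_jN_jU_j\ge t-2JL\ge0.9t$, so $\max_jU_j-\rho\ge0.45-0.1>1/3$. Inequality (4) gives $Y\ge1+\rho_0^2/12$. Taking $2\epsilon=\min\{K^{-1/2},\rho_0^2/12\}$ completes the proof. ∎
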